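\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amssymb,amsthm,bm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\mathrm{TF}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
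\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2}}

\title{The Exact Reach of In-Context Domain Adaptation:\\ $L$ Transformer Layers Carry a Label $(3^L-1)/2$ Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the target domain extends beyond the source domain, labels can still be carried to a query through chains of nearby unlabeled points. We determine how far a Transformer can carry them in context. On a family of such problems, $L$ layers of bidirectional softmax attention predict correctly up to $(3^L-1)/2$ hops from the source. One hop farther, no $L$-layer Transformer does noticeably better than a constant prediction. The lower bound holds for any width and any number of heads, in exact arithmetic, with weight norms up to $N^{c/L^4}$ at context length $N$. The construction needs only polylogarithmic norms. This gives a strict depth hierarchy for norm-bounded Transformer encoders, with no complexity-theoretic assumption. The same threshold governs the selection of an adaptation algorithm.
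\end{abstract}

\section{Introduction}

Unsupervised domain adaptation (UDA) uses labeled source data and unlabeled target data to predict on the target domain. If the source covers the target, one can reweight the source sample \citep{kanamori}. Otherwise one can align the two domains in a feature space \citep{ganin}, or move the labels outward in small steps through the unlabeled data. The last idea underlies label propagation and gradual self-training \citep{zhu,kumar,cai}.

\citet{hataya} proposed to leave both the choice and the execution of the method to a Transformer that reads the two samples as its context. Building on \citet{bai}, they simulate importance weighting and adversarial feature alignment with one or two layers per gradient step. Three further layers choose between the two by testing whether the source covers the target. They leave open whether other UDA methods can be realized in context, and whether selection extends to a larger pool. Behind both questions is one that simulation cannot answer: \emph{how much adaptation can a Transformer of a given depth achieve, by any mechanism?}

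An answer requires lower bounds for multi-layer Transformers with bidirectional attention, and few are known. \citet{sanford} show that following $k$ links takes $\Omega(\log k)$ layers, assuming the one-versus-two-cycles conjecture on massively parallel computation. The unconditional bounds of \citet{chenpengwu} and the fixed-precision hierarchy of \citet{yang} concern causal attention. \citet{chenpengwu} also observe that comparable bounds for unrestricted encoders would imply new circuit lower bounds. The soft-attention bound of \citet{hahn} keeps the weights fixed as the context grows, so no head can single out a token. \citet{gatmiry} bound the depth needed for linear regression with linear or ReLU attention. Growth of order $3^L$ has been identified in two restricted models: a simplified ``disentangled'' Transformer for graph connectivity \citep{ye}, and a system of information propagation rules \citep{qin}.

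We answer the question exactly for adaptation along chains of unlabeled points. We restrict only the norms of the weights and of the token states, as \citet{bai} do. The permitted norms are polynomial in the context length, so attention can be sharp enough to retrieve individual tokens. The contributions are the following.
\begin{enumerate}[leftmargin=*]
\item An $L$-layer Transformer can carry a label exactly $\rho_L=(3^L-1)/2$ hops (Theorem~\ref{thm:main}). Hence $L+1$ small layers solve a problem that $L$ layers of any width cannot. For norm-bounded encoders, the logarithmic depth bound for following links needs no conjecture. To our knowledge, neither statement was known for bidirectional softmax attention.
\item With the ReLU attention of \citet{hataya} and bounded norms, a label cannot be carried even one hop (Proposition~\ref{prop:relu}). So their approximation results do not extend to all standard UDA methods.
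\item Deciding whether propagation applies to a query takes exactly as many layers as propagating (Theorem~\ref{thm:selection}). Under the norm bound, no selector of fixed depth can make this decision for all chain lengths.
\end{enumerate}

\section{Preliminary}

We write $[J]=\{1,\dots,J\}$ and let $\clip$ be the projection onto $[-1,1]$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants. A function $\lambda:[J]\to\{\pm1\}$ is \emph{balanced} if its values sum to zero.

\subsection{Unsupervised Domain Adaptation}

\begin{description}[leftmargin=*]
\item[Setup.] The source $P_S$ and the target $P_T$ are distributions on $\R^d\times\{\pm1\}$. The learner receives $n$ labeled draws from $P_S$ and $n'$ unlabeled draws from $P_T$, all independent. Put $N=n+n'$. The learner then predicts the label of a fresh $(\vx_*,y_*)\sim P_T$, and we measure the squared error. The constant prediction $0$ has risk $1$.
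\item[Propagation-based methods.] Join two points of the support when they are within distance $1$, and call the connected components \emph{clusters}. The \emph{cluster assumption} says that labels are constant on clusters. One iteration of label propagation passes each known label to the neighboring points. A query $j$ hops from the source is labeled after $j$ iterations.
\end{description}

\subsection{In-context Learning}

\begin{description}[leftmargin=*]
\item[Setup.] We encode the data as in \citet{hataya}. Each sample point and the query become a token $\vh_i=[\vx_i;y_i;\iota_i;\iota_i';1;\bm 0]\in\R^D$. Here $y_i=0$ if the label is not observed, $\iota_i\in\{0,1\}$ marks source tokens, and $\iota'_i\in\{0,1\}$ marks the tokens other than the query. The prediction $\tf$ is the label coordinate of the query after the last layer.
\item[Transformer.] A layer applies an attention block and then a feed-forward block:
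\[
\vh_i\gets\vh_i+\sum_{m=1}^M\sum_{j=1}^{N+1}\alpha^m_{ij}\mV_m\vh_j,
\qquad
\vh_i\gets\Pi_R\bigl(\vh_i+\mW_2\,\sigma(\mW_1\vh_i)\bigr).
\]
Here $\sigma$ is the ReLU and $\Pi_R$ projects onto the Euclidean ball of radius $R\ge3$, as in \citet{bai}. Unless stated otherwise, $(\alpha^m_{ij})_j$ is the softmax of $(\langle\mQ_m\vh_i,\mK_m\vh_j\rangle)_j$. \emph{ReLU attention} instead uses $\alpha^m_{ij}=\sigma(\langle\mQ_m\vh_i,\mK_m\vh_j\rangle)/(N+1)$.

Let $\gF(L,R)$ be the class of $L$-layer Transformers in which every layer satisfies, in operator norm,
\[
\max_m\max\{\|\mQ_m\|,\|\mK_m\|\}+\sum_m\|\mV_m\|+\|\mW_1\|+\|\mW_2\|\le R .
\]
The dimension $D$, the number of heads $M$ and the hidden width are unrestricted.
\end{description}

\section{The Reach of Transformers in Domain Adaptation}

\subsection{Setup and Notation}

Fix $k\ge1$ and an even number $J$. Fix unit vectors $\vc_1,\dots,\vc_J$ of dimension $O(\log J)$, with first coordinate $1/3$ and pairwise inner products at most $1/4$. Random signs in the remaining coordinates give such vectors. Let $\ve_0,\dots,\ve_{k+1}$ be the standard basis of $\R^{k+2}$.

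\begin{definition}[Chain problem]
Let $\pi=(\pi_0,\dots,\pi_k)$ be permutations of $[J]$ and let $\lambda:[J]\to\{\pm1\}$. For a \emph{stage} $t\in\{0,\dots,k\}$ and $a\in[J]$, put
\[
\vx_{t,a}=\frac{\ve_t\otimes\vc_a+\ve_{t+1}\otimes\vc_{\pi_t(a)}}{\sqrt2},
\qquad
y_{t,a}=\lambda\bigl(\pi_k\circ\dots\circ\pi_t(a)\bigr).
\]
The target $P_T$ is uniform on all these labeled points. The source $P_S$ is uniform on those of stage $k$.
\end{definition}

The points $\vx_{t,a}$ and $\vx_{t+1,\pi_t(a)}$ are at distance $1$, and all other pairs are at distance at least $\sqrt{3/2}$. So the clusters are $J$ disjoint paths, each ending in the source support. Covariate shift and the cluster assumption both hold, and the dimension is $d=O(k\log J)$. A point of stage $t$ is $k-t$ hops from the source. Write $\Risk=\E(\tf-y_*)^2$, and write $\Risk_j$ for the same expectation given that the query is $j$ hops from the source.

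For $\epsilon\in(0,1/2)$, put
\[
\rho_L=\frac{3^L-1}{2},\qquad \Lambda=\frac{kR\log J}{\epsilon}.
\]
We use two conditions, with $C$ a sufficiently large absolute constant:
\begin{gather}
\min(n,n')\ge CkJ\log(kJ/\epsilon)\quad\text{and}\quad R\ge\bigl(k\log(N/\epsilon)\bigr)^{C},\label{eq:up}\\
J\ge\Lambda^{CL^4}.\label{eq:low}
\end{gather}
Take $N$ of order $kJ\log(kJ/\epsilon)$. For fixed $k,L,\epsilon$ and large $J$, both conditions hold for every $R$ between a power of $\log N$ and $N^{c/L^4}$.

\subsection{In-context Label Propagation}

\begin{theorem}\label{thm:main}
Let $k,L\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under \eqref{eq:up}, there is a Transformer in $\gF(L,R)$ with two heads and $D=O(d)$ such that, on every chain problem, $\Risk_j\le\epsilon$ for $j\le\rho_L$ and $\Risk_j\le1+\epsilon$ for $j>\rho_L$.
\item Under \eqref{eq:low}, for any sample sizes, any balanced $\lambda$ and independent uniform permutations $\pi$, every Transformer in $\gF(L,R)$ has $\E_\pi\Risk_j\ge1-\epsilon$ for all $j>\rho_L$.
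\end{enumerate}
Consequently, under both conditions,
\[
\left|\ \inf_{\gF(L,R)}\ \sup_{\pi,\lambda}\ \Risk\ -\ \frac{\max\{k-\rho_L,\,0\}}{k+1}\ \right|\le\epsilon .
\]
\end{theorem}

The last claim follows because the hop distance of the query is uniform on $\{0,\dots,k\}$.

One, two, three and four layers thus reach $1$, $4$, $13$ and $40$ hops. Full adaptation takes exactly $\lceil\log_3(2k+1)\rceil$ layers, so spending one layer per iteration is exponentially wasteful. On the other hand, more width, more heads or more data cannot replace a missing layer. Taking $k=\rho_{L+1}$ gives the following.

\begin{corollary}[Depth hierarchy]
Let $k=\rho_{L+1}$ and assume \eqref{eq:up} and \eqref{eq:low}. Some Transformer in $\gF(L+1,R)$ with two heads has risk at most $\epsilon$ on all chain problems. Every Transformer in $\gF(L,R)$ has risk at least $3/5-\epsilon$ on some chain problem.
\end{corollary}

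For fixed $\epsilon$, the conditions can be met for all $L\le c(\log N)^{1/5}$. The lower bound also applies to ordinary pointer chasing, with positional information.

\begin{corollary}[Pointer chasing]\label{cor:pointer}
Let the prompt consist of a constant query token and, for each $t\in[k]$ and $a\in[J]$, a token that is an arbitrary function of $(t,a,\pi_t(a))$. Let all tokens have norm at most $R$, and allow any fixed attention mask. Assume \eqref{eq:low} and $k>\rho_L$. For uniform $\pi$ and balanced $\lambda$, every Transformer in $\gF(L,R)$ predicts $\lambda(\pi_k\circ\dots\circ\pi_1(1))$ with mean squared error at least $1-\epsilon$.
\end{corollary}

\subsubsection*{Proof Outline}

For part (a), after $l$ layers each token knows its cluster within $\rho_l$ hops. Two tokens $2\rho_l+1$ hops apart can then recognize each other, and merging their knowledge gives radius $3\rho_l+1=\rho_{l+1}$. The details are in Appendix~\ref{ap:upper}.

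Part (b) must exclude all other strategies, including those that broadcast information or compute global statistics. It has three steps, proved in Appendices~\ref{ap:sampling}--\ref{ap:locality} and combined in Appendix~\ref{ap:assembly}.

\step{1}{From averaging to selecting.}
We first pass to a discrete model.

\begin{definition}[Selection machine]
A selection machine has a finite set $\gN$ of nodes, $r$ heads and $L$ rounds. Each node has an initial state that depends on the input. In a round, each head of each node $i$ uses a total order on the possible pairs (node, state). The order may depend on the round, the head, $i$ and the current state of $i$. The head \emph{selects} the node whose current pair is highest. The new state of $i$ consists of its old state and the $r$ selected pairs. The output is a $[-1,1]$-valued function of the final state of a designated node.
\end{definition}

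In the next lemma, each node stands for a group of identical tokens. Its initial state determines the token and the size of the group, which may be zero. The query forms its own group and is the output node.

\begin{lemma}\label{lem:sampling}
Consider a Transformer in $\gF(L,R)$, with softmax or ReLU attention. There is a random selection machine with $L$ rounds and $r=\lceil32R^{18L+12}\epsilon^{-2}\log(8L|\gN|/\epsilon)\rceil$ heads whose output $F$ satisfies $\E|F-\clip(\tf)|\le\epsilon$ on every input. For ReLU attention, the selections depend on the input only through the group sizes.
\end{lemma}

The proof samples from each attention distribution by the Gumbel-max trick, which has been used to speed up attention \citep{haris}. This is the only place where the norm bound is used.

\step{2}{Few changes affect any one node.}
Let $g$ be a function of a bit string $\omega$. A set of bits is a \emph{sensitive block} of $g$ at $\omega$ if flipping all of them changes $g(\omega)$.

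\begin{lemma}\label{lem:blocks}
Suppose each initial state of a selection machine depends on at most one bit of $\omega$. For integers $u,w\ge1$, put $\Delta=1+Lrw$ and $s=8\Delta(100\Delta)^{Lu}$. For uniform $\omega$, with probability at least $1-2Lr|\gN|2^{-w}$, no state of any node in any round has $s$ disjoint sensitive blocks of size at most $u$.
\end{lemma}

This follows from the switching lemma of \citet{hastad}. Random restrictions were applied to hard attention by \citet{hahn}; see also \citet{hao}.

\step{3}{Dependence at most triples in a round.}
This is the main step.

\begin{lemma}\label{lem:locality}
Let $K=\rho_L+1$, let $\Lambda\ge\max\{K,\log J,1/\epsilon,4\}$, and assume \eqref{eq:low}. Let $\pi_1,\dots,\pi_K$ be independent uniform permutations of $[J]$. Consider an $L$-round selection machine with at most $\Lambda J$ nodes and at most $\Lambda^{40L}$ heads. Suppose that each initial state is constant or a function of one value $\pi_t(a)$, that each value is read by at most $\Lambda$ nodes, and that the output node has a constant initial state. Then for every fixed $a_0\in[J]$ and balanced $\lambda$, the output $F$ satisfies
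\[
\bigl|\E\bigl[F\cdot\lambda(\pi_K\circ\dots\circ\pi_1(a_0))\bigr]\bigr|\le\epsilon .
\]
\end{lemma}

We cut the path of $a_0$ at a few links and track which cuts each node can notice. The two sides of a cut lie at independent random locations, so by Step~2 no node can find one side from the other. A cut changes few states, so it moves any unchanged node only a few places in a selection order. Hence a selection that is unlikely with the cut is also unlikely without it.

Tracking the dependence of each gate on a planted random structure is an idea of \citet{rossman08,rossman14}. The known circuit bounds for short-distance connectivity \citep{bip,rossman14,cost} do not give Lemma~\ref{lem:locality}. They lose at least a constant factor in depth, and our nodes apply arbitrary functions to polynomially many bits.

\subsection{ReLU Attention}

The construction in Theorem~\ref{thm:main}(a) uses the normalization of the softmax. The next result shows that this is essential.

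\begin{proposition}\label{prop:relu}
Suppose $J\ge\Lambda^{CL^2}$. For any sample sizes, balanced $\lambda$ and uniform $\pi$, every Transformer in $\gF(L,R)$ with ReLU attention has $\E_\pi\Risk_j\ge1-\epsilon$ for all $j\ge1$.
\end{proposition}

At any fixed depth, ReLU attention therefore needs norms polynomial in $J$ to predict outside the source support. One softmax layer does so with polylogarithmic norms.

\section{Automatic Algorithm Selection}

Suppose now that only some clusters meet the source. Given a nonempty $B\subseteq[J]$, let $P_S$ be uniform on the labeled points $\vx_{k,a}$ with $\pi_k(a)\in B$. Put $\zeta_*=1$ if the cluster of the query meets the source support, and $\zeta_*=-1$ otherwise. Label propagation is correct when $\zeta_*=1$ and returns nothing when $\zeta_*=-1$. So $\zeta_*$ tells whether to use propagation or to fall back on another method. For a query of stage $k$, it is the overlap test $p_S(\vx_*)>0$ that underlies the selection rule of \citet{hataya}.

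\begin{theorem}\label{thm:selection}
Under \eqref{eq:up} and \eqref{eq:low},
\[
\left|\ \inf_{\gF(L,R)}\ \sup_{\pi,\lambda,B}\ \E(\tf-\zeta_*)^2\ -\ \frac{\max\{k-\rho_L,\,0\}}{k+1}\ \right|\le\epsilon .
\]
\end{theorem}

Once propagation is in the pool, checking whether it applies takes $\lceil\log_3(2k+1)\rceil$ layers, the same number as running it.

\subsubsection*{Proof Outline}
The upper bound propagates the source flag in place of the label. For the lower bound, take $|B|=J/2$. Then $\zeta_*$ is a balanced function of the end of the query's path, and Lemma~\ref{lem:locality} applies. See Appendices~\ref{ap:upper} and~\ref{ap:assembly}.

\section{Conclusion and Discussion}

We determined the best target risk that a norm-bounded Transformer of each depth can attain on chain problems, both for prediction and for algorithm selection. The lower bound makes no assumption about the algorithm that the weights implement. It therefore applies to pretrained models within the norm bound as well as to constructed ones.

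\begin{description}[leftmargin=*]
\item[Limitations.] We do not treat norms above $N^{c/L^4}$, or depths beyond $c(\log N)^{1/5}$. The lower bound concerns the real-valued prediction, and does not cover a classifier that takes the sign of a vanishingly small output. It holds for every class of UDA problems that contains the chain problems, but the matching construction is specific to chains. The input dimension grows with $k\log J$, and fixed-dimensional problems may be easier. Whether pretraining finds a model with the optimal reach remains open.
\end{description}

\appendix
\section{Proofs}

\subsection{The Construction}\label{ap:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Layers with zero weights act as the identity, so we may assume $\rho_{L-1}<k$. Then $3^L=O(k)$. By \eqref{eq:up}, with probability at least $1-\epsilon/50$ each sample contains every point of its support. Our output will always lie in $[-3,3]$, so the opposite event adds at most $\epsilon/3$ to the risk. Assume from now on that all points are present.

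\step{1}{(The weights)}
Let $t_i$ be the stage of token $i$. The first coordinate of block $p$ of $\vx_i$, multiplied by $3\sqrt2$, equals $\bm 1\{t_i=p\}+\bm 1\{t_i=p-1\}$. Alternating sums show that the one-hot encoding of $t_i$ is a linear function of $\vx_i$, of norm $O(k)$.

Give each token scratch coordinates $\bm g_i\in\R^d$ and $z_i\in\R$, initially zero. Put $\vv_i=\vx_i+\bm g_i$, and call $y_i+z_i$ the \emph{signal}. Layer $l+1$ has two heads, indexed by $\pm$. Let $t^\pm$ be the element of $\{0,\dots,k\}$ closest to $t\pm3^l$. The logits are $\beta$ times the scores
\[
\langle\vv_i,\vv_j\rangle+(2\cdot9^L+1)\,\bm 1\{t_j=t_i^\pm\}+\iota_j/8 .
\]
Each head adds the attention average of $\vv_j$ to $\bm g_i$, and that of $y_j+z_j$ to $z_i$. The last feed-forward block writes $\clip(y_i+z_i)$ to the label coordinate, using $\clip(z)=\sigma(z+1)-\sigma(z-1)-1$. The other feed-forward blocks have zero weights.

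Take $\beta=C'(L+\log(N/\epsilon))$ for a large constant $C'$. All weight norms are polynomial in $k$ and $\beta$, and all token norms are $O(3^L)$. By \eqref{eq:up}, the Transformer lies in $\gF(L,R)$ and $\Pi_R$ is inactive.

\step{2}{(Exact maximization)}
Suppose first that each head averages only over the tokens of maximal score. Let a cluster consist of the points $\vx_{t,a_t}$, where $a_{t+1}=\pi_t(a_t)$. We claim that after $l$ layers its tokens of stage $t$ have
\[
\vv=\frac1{\sqrt2}\sum_{p=0}^{k+1}m_p\,\ve_p\otimes\vc_{a_p},\qquad\|\vv\|\le3^l,
\]
where the integers $m_p\ge0$ depend only on $(l,t)$ and are positive for $t-\rho_l\le p\le t+1+\rho_l$.

This holds for $l=0$. Assume it for $l$. The second term of the score forces the winner to have stage $t^\pm$. Since $|t^\pm-t|\le2\rho_l+1$, the two stages have a block with positive coefficients in common. So $\langle\vv_i,\vv_j\rangle$ equals some $\Gamma\ge1/2$ if $j$ is in the cluster of $i$, and is at most $\Gamma/4$ otherwise. The winners are therefore the copies of the point of stage $t^\pm$ in the cluster of $i$, restricted to source copies if there are any. They win by at least $1/8$. Adding the three vectors proves the claim for $l+1$, since $\rho_l+3^l=\rho_{l+1}$.

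By the same induction, the signal is a nonnegative integer multiple of the label of the cluster. For $l\ge1$ the multiple is positive exactly when $k-t\le\rho_l$. The output is thus $y_*$ if the query is within $\rho_L$ hops of the source, and $0$ otherwise.

\step{3}{(Softmax errors)}
Let $e_l$ be the largest distance between a token and its counterpart in Step~2 after $l$ layers. If $e_l\le3^{-L}/200$, the winners still lead by $1/16$. The other tokens then receive total weight at most $Ne^{-\beta/16}$, so
\[
e_{l+1}\le3e_l+O(3^LNe^{-\beta/16}).
\]
For large $C'$, induction gives $e_l\le3^{-L}\epsilon/200$ for all $l\le L$. This proves part (a).
\end{proof}

For the upper bound in Theorem~\ref{thm:selection}, use $\iota_i+z_i$ as the signal. After $L$ layers it is a positive integer if the cluster meets the source and $k-t_i\le\rho_L$, and it is zero otherwise. Output $2\clip(\iota_i+z_i)-\bm 1\{k-t_i\le\rho_L\}$. The rest of the proof is unchanged.

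\subsection{From Averaging to Selecting}\label{ap:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $\nu_j$ be the size of group $j$. Identical tokens stay identical, so the Transformer acts on one vector per node, with node $j$ counted $\nu_j$ times in each attention sum. Nodes with $\nu_j=0$ are updated by the same formula.

Each layer is $R^9$-Lipschitz for the norm $\max_i\|\vh_i\|$, on vectors of norm at most $R$. Indeed, a change of size $\delta$ moves each logit by at most $2R^3\delta$. It therefore moves each row of attention weights by at most $4R^3\delta$ in $\ell_1$. Rows sum to $1$ for softmax attention. For ReLU attention they sum to at most $R^4$ and move by at most $2R^3\delta$. In both cases the attention block is $5R^5$-Lipschitz. The feed-forward block is $(1+R^2)$-Lipschitz, and $5R^5(1+R^2)\le R^9$.

The machine attaches to the state of node $i$ a vector $\hat\vh_i$, initially its token. Put $V=\sum_m\|\mV_m\|$ for the current layer, and assume $V>0$, since otherwise there is nothing to estimate. Independently for each round, node $i$ and machine head, draw an index $m$ with probability $\|\mV_m\|/V$ and independent standard Gumbel variables $(\gamma_j)_{j\in\gN}$. Order the pairs by
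\[
\log\nu_j+\langle\mQ_m\hat\vh_i,\mK_m\hat\vh_j\rangle+\gamma_j ,
\]
breaking ties in a fixed way. The selected node $j$ then has the softmax distribution. So $(V/\|\mV_m\|)\mV_m\hat\vh_j$ is an unbiased estimate of the attention sum at the current vectors. For ReLU attention, omit the inner product from the order and multiply the estimate by $\sigma(\langle\mQ_m\hat\vh_i,\mK_m\hat\vh_j\rangle)$. In both cases the estimate has norm at most $R^6$. Define the new $\hat\vh_i$ by applying the layer with the mean of the $r$ estimates in place of the attention sum. It is a function of the new state.

We use Hoeffding's inequality in Hilbert space \citep{pinelis}: the mean of $r$ independent centered vectors of norm at most $b$ has norm above $\tau$ with probability at most $2\exp(-r\tau^2/(2b^2))$. Apply it given the earlier rounds, with $b=2R^6$ and $\tau=\epsilon R^{-9L}/2$. With probability at least $1-\epsilon/4$, all $L|\gN|$ means are accurate to within $\tau$. The errors then satisfy $e_{l+1}\le R^9e_l+(1+R^2)\tau$, so $e_L\le R^{9L}\tau=\epsilon/2$. Let $F$ be the clipped label coordinate at the query. Its expected error is at most $\epsilon/2+2\cdot\epsilon/4$.
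\end{proof}

\subsection{Sensitive Blocks}

A \emph{$q$-restriction} leaves each bit free with probability $q$ and otherwise fixes it to a uniform value, independently across bits. We need the switching lemma in a form that identifies the first satisfied term. We include the encoding proof of \citet{razborov}.

\begin{lemma}\label{lem:switching}
Consider a finite list of conjunctions of at most $b$ literals each, and let $g$ be the index of the first satisfied one, if any. After a $q$-restriction, $g$ has a decision tree of depth less than $w$, except with probability at most $(8qb/(1-q))^w$.
\end{lemma}

\begin{proof}
Given a restriction $\xi$, take the first conjunction that is not yet falsified and query its free bits. Stop if it is satisfied, and repeat otherwise. This tree computes $g$. Suppose it has a path with at least $w$ queries, and consider the first $w$ bits on that path. Extend $\xi$ to $\xi^*$ by setting each of these bits to agree with the conjunction in which it was queried. For each bit, record its position in that conjunction, its value on the path, and whether it is the last recorded bit of that conjunction. There are at most $(4b)^w$ records.

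The pair of $\xi^*$ and the record determines $\xi$. The first conjunction not falsified by $\xi^*$ is the first one processed, and the record identifies its queried bits. Reset those bits to their values on the path, and repeat to find the next conjunction. Finally, $\Pr(\xi)=(2q/(1-q))^w\Pr(\xi^*)$. Summing over $\xi^*$ and the records gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Apply $L$ successive $q$-restrictions with $q=1/(100\Delta)$. Suppose that after $l$ of them all states of rounds up to $l$ have decision trees of depth at most $1+lrw$. This holds for $l=0$.

Fix a node $i$ and a head in round $l+1$. Form one conjunction for each consistent triple consisting of a leaf of the tree of $i$, a node $j$, and a leaf of the tree of $j$. It has at most $2\Delta$ literals. Group the conjunctions by the leaf of $i$, and sort each group by the order that $i$ uses at that leaf. The first satisfied conjunction determines the selected node and its state. By Lemma~\ref{lem:switching}, after the next restriction the selected pair has a tree of depth less than $w$, except with probability $2^{-w}$. The new state is computed by running the old tree and $r$ such trees.

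Hence after a $q^L$-restriction all states have trees of depth at most $\Delta$, except with probability $\delta=Lr|\gN|2^{-w}$. Generate this restriction by drawing a uniform $\omega$, drawing the free set independently, and fixing the other bits as in $\omega$. Suppose some state has $s$ disjoint sensitive blocks of size at most $u$ at $\omega$. Each block is entirely free with probability at least $q^{Lu}$, independently, and $sq^{Lu}=8\Delta$. By Chebyshev's inequality, more than $\Delta$ blocks are free with probability at least $1/2$. On input $\omega$, a decision tree must query a bit of each free sensitive block, so its depth exceeds $\Delta$. Such $\omega$ therefore have probability at most $2\delta$.
\end{proof}

\subsection{Dependence at Most Triples}\label{ap:locality}

\begin{proof}[Proof of Lemma~\ref{lem:locality}]
Put $u=3L+1$.

\step{1}{(Cuts)}
Let $a_t=\pi_t(a_{t-1})$ for $t\in[K]$. Let $b_1,\dots,b_K$ be uniform on $[J]$, independent of each other and of $\pi$. For a set of \emph{cuts} $Z\subseteq[K]$, define $\pi^Z$ by
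\[
\pi^Z_t=\pi_t\circ(a_{t-1}\ b_t)\quad(t\in Z),\qquad \pi^Z_t=\pi_t\quad(t\notin Z),
\]
where $(a\ b)$ exchanges $a$ and $b$. Then
\begin{equation}\label{eq:recover}
a_t=\pi_t^Z(b_t)\quad(t\in Z),\qquad a_t=\pi^Z_t(a_{t-1})\quad(t\notin Z).
\end{equation}
For fixed $b$, these equations recover the path, and hence $\pi$, from $\pi^Z$. So $\pi\mapsto\pi^Z$ is a bijection, and \emph{$\pi^Z$ is uniform and independent of $b$}.

For nonempty $U\subseteq[K]$, let $\Aff_l(Z,U)$ be the set of nodes whose state after round $l$ is not the same on all inputs $\pi^{Z\triangle Y}$, $Y\subseteq U$. These inputs are obtained from $\pi^Z$ using the transpositions $(a_{t-1}\ b_t)$, $t\in U$. By \eqref{eq:recover}, given $\pi^Z$:
\begin{itemize}[leftmargin=*]
\item $\Aff_l(Z,U)$ is a function of $b_1,\dots,b_{\max U}$;
\item if $m\in Z$ and $m<\min U$, it is a function of $b_m,\dots,b_{\max U}$ alone.
\end{itemize}
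In the second case we say that $U$ is \emph{detached} in $Z$.

\step{2}{(A detached set rarely affects a given node)}
Apply Lemma~\ref{lem:blocks} with $w=\lceil\log_2(2Lr|\gN|J^2)\rceil$, and put $p=((u+1)s+K+1)/J$. We show that there is a set of \emph{regular} inputs, of probability at least $1-1/J$, such that
\begin{equation}\label{eq:rare}
\Pr\bigl[\,i\in\Aff_l(Z,U)\mid\pi^Z\,\bigr]\le p
\end{equation}
for all $i$ and $l$, whenever $\pi^Z$ is regular, $|U|\le u$, and $U$ is detached in $Z$.

Let $\varpi$ be a uniform input, and let $\mu_1,\dots,\mu_K$ be independent uniform perfect matchings of $[J]$. Introduce a bit for each $t$ and each pair of $\mu_t$. Flipping the bit exchanges the two values of $\varpi_t$ on that pair. Given $\mu$, the inputs split into Boolean cubes, and $\varpi$ is uniform in its cube. Each initial state depends on at most one bit. So the conclusion of Lemma~\ref{lem:blocks} fails at $(\varpi,\mu)$ with probability at most $J^{-2}$. Call $\varpi$ regular if it fails with probability at most $1/J$ over $\mu$. Markov's inequality gives the claimed probability of regularity.

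Fix a regular $\pi^Z=\varpi$ and $m\in Z$ with $m<\min U$. By \eqref{eq:recover}, $a_m$ is uniform. For $t>m$, generate $b_t$ as $\mu_t(a_{t-1})$ and $a_t$ by \eqref{eq:recover}. This only excludes the choices $b_t=a_{t-1}$, so it changes the law by at most $K/J$ in total variation.

Now fix $\mu$. Each starting point $a_m$ gives a set of at most $u$ bits, namely $(t,\{a_{t-1},b_t\})$ for $t\in U$. The maps $a_m\mapsto a_{t-1}$ are bijections, so each bit belongs to at most two of these $J$ sets. Each set therefore meets at most $u$ others. If $i\in\Aff_l(Z,U)$, the corresponding set contains a sensitive block of the state of $i$. If this happened for $(u+1)s$ starting points, a greedy choice would give $s$ disjoint sensitive blocks. This proves \eqref{eq:rare}.

\step{3}{(The invariant)}
We have $L\le K\le\Lambda$, so $\Delta\le\Lambda^{O(L)}$ and $s\le\Lambda^{O(L^3)}$. Choose an integer $A\le\Lambda^{O(L^3)}$ that is at least each of
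\[
r,\qquad Jp,\qquad |\gN|/J,\qquad 6L/\epsilon,\qquad 2u\Lambda,\qquad (K+1)^{2u+2}.
\]
The last number bounds the ways to choose two subsets of $[K]$ of size at most $u$ together with two elements of $[K]$. It covers all union bounds over sets and indices below. By \eqref{eq:low}, $J\ge A^{14L}$. Except with probability $A/J$, all inputs $\pi^Z$ with $|Z|\le u$ are regular. The events below are intersected with this event.

Let $\gT_l$ be the family of sets $T\subseteq\{\rho_l+1,\dots,K\}$ with $|T|\le1+3(L-l)$. For $T\in\gT_l$, view the state of node $i$ after round $l$ on input $\pi^Z$ as a function of $Z\subseteq T$. Let $S_l(i,T)\subseteq T$ be the set of coordinates on which this function depends. This set can only grow when $T$ grows. Put $W_l=A^{7l+1}$. Let $\mathcal E_l$ be the event that for all $T\in\gT_l$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for every $i$, any two elements of $S_l(i,T)$ differ by less than $3^l$;
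\item at most $W_l$ nodes have $S_l(i,T)\ne\emptyset$;
\item the output node $o$ has $S_l(o,T)=\emptyset$.
\end{enumerate}
A cut changes at most two values of one permutation, so $\mathcal E_0$ always holds.

Assume $\mathcal E_l$ for some $l<L$. Write $\ell=3^l$, $W=W_l$ and $m_0=\rho_l+1$. All elements of sets in $\gT_{l+1}$ are at least $m_0+\ell$. Let $\Top_Z(i)$ be the set of nodes that are among the $W+1$ highest for some head of $i$ in round $l+1$ on input $\pi^Z$. This set is determined by $\pi^Z$, and its size is at most $G:=A^2W$. We use two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{If $t\in S_{l+1}(i,T)$ and $t\notin S_l(i,T)$, then on some input $\pi^Z$ with $Z\subseteq T$, node $i$ selects a node $j$ with $t\in S_l(j,T)$.}

Take $Z$ and $Z\triangle\{t\}$ on which the new states of $i$ differ. The old state of $i$ is the same on both, so each head uses the same order on both. If every node selected on either input had the same state on both, the selected pairs would coincide.
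\item \emph{Let $T'\in\gT_l$ and $Z_1,Z\subseteq T'$. Suppose $i$ selects $j$ on $\pi^{Z_1}$, and each of $i,j$ has the same round-$l$ state on $\pi^{Z_1}$ as on $\pi^{Z}$. Then $j\in\Top_Z(i)$.}

Only a node whose state changes can overtake $j$. By (ii) there are at most $W$ such nodes.
\end{enumerate}

\step{4}{(Properties (ii) and (iii) persist)}
Fix $T\in\gT_{l+1}$ and put $T'=T\cup\{m_0\}\in\gT_l$. Call $i$ \emph{new for $T$} if $S_l(i,T')=\emptyset$ and $S_{l+1}(i,T)\ne\emptyset$. By (F1), a new node selects some $j$ with $S_l(j,T)\neq\emptyset$, on an input $\pi^{Z_1}$ with $Z_1\subseteq T$. By (i), $m_0\notin S_l(j,T')$. For $Z=Z_1\cup\{m_0\}$, (F2) then gives
\[
j\in\Top_Z(i)\cap\Aff_l(Z,T).
\]
The set $T$ is detached in $Z$. By \eqref{eq:rare}, for fixed $i,T,Z$ this intersection is nonempty with probability at most $Gp$.

A fixed node is therefore new for some $T$ with probability at most $AGp\le A^4W/J$. Applied to $o$, this bounds the probability that (iii) fails at round $l+1$. The expected number of nodes that are new for some $T$ is at most $A^5W$. By Markov's inequality, there are at most $A^6W$ of them except with probability $1/A$. Since $W+A^6W\le W_{l+1}$, property (ii) then holds at round $l+1$.

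\step{5}{(Property (i) persists)}
Fix $T\in\gT_{l+1}$ and $t,t'\in T$ with $t'-t\ge3\ell$. Put
\[
m=t+\ell,\qquad m'=t+2\ell,\qquad T'=T\cup\{m_0,m,m'\}\in\gT_l .
\]
Write $S(j)=S_l(j,T')$, and define
\[
U=T'\cap(m_0,m),\quad U'=T'\cap(m',K],\quad U_-=T'\cap[m_0,m'),\quad U_+=T'\cap(m,K].
\]
By (i), $t\in S(j)$ implies $S(j)\subseteq U$, and $t'\in S(j)$ implies $S(j)\subseteq U'$. Also by (i), every $S(i)$ is contained in $U_-$ or in $U_+$. Suppose that $t,t'\in S_{l+1}(i,T)$ for some $i$. There are three cases.

\emph{Case 1: $S(i)=\emptyset$.} By (F1), $i$ selects a node $j$ with $t\in S(j)$ on some $\pi^{Z_1}$, and a node $j'$ with $t'\in S(j')$ on some $\pi^{Z_2}$. Put $Z=(Z_1\cap U)\cup(Z_2\cap U')\cup\{m_0,m'\}$. By (F2), $\Top_Z(i)$ meets both $\Aff_l(Z,U)$ and $\Aff_l(Z,U')$. Both $U$ and $U'$ are detached in $Z$. Given $\pi^Z$, the first affected set depends only on $b_{m_0},\dots,b_{m-1}$ and the second only on $b_{m'},\dots,b_K$. They are therefore independent. For fixed $Z$, such an $i$ exists with probability at most $|\gN|(Gp)^2$.

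\emph{Case 2: $\emptyset\ne S(i)\subseteq U_-$.} Here $t'\notin S(i)$, so $i$ selects a node $j'$ with $t'\in S(j')$ on some $\pi^{Z_1}$. Put $Z=Z_1\cup\{m'\}$. Neither $S(i)$ nor $S(j')$ contains $m'$, so by (F2),
\[
i\in\Aff_l(Z,U_-)\quad\text{and}\quad\Top_Z(i)\cap\Aff_l(Z,U')\neq\emptyset .
\]
Moreover $|\Aff_l(Z,U_-)|\le W$ by (ii). Condition on $\pi^Z$ and $b_1,\dots,b_{m'-1}$. This fixes $\Aff_l(Z,U_-)$ and all sets $\Top_Z(i)$. It leaves the law of $\Aff_l(Z,U')$ given $\pi^Z$ unchanged. If the size bound holds, at most $WG$ nodes are candidates for $j'$. By \eqref{eq:rare}, this case has probability at most $WGp$ for fixed $Z$.

\emph{Case 3: $\emptyset\ne S(i)\subseteq U_+$.} Here $t\notin S(i)$, so $i$ selects a node $j$ with $t\in S(j)$ on some $\pi^{Z_1}$. Put $Z=Z_1\cup\{m_0,m\}$. Neither $S(i)$ nor $S(j)$ contains $m_0$ or $m$. Hence $i\in\Aff_l(Z,U_+)$, and $\Top_Z(i)$ meets $\Aff_l(Z,U)$. The set $U$ is detached in $Z$. Condition on $\pi^Z$ and $b_m,\dots,b_K$, and argue as in Case~2. The probability is again at most $WGp$.

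Summing over $T,t,t',Z$, property (i) fails at round $l+1$ with probability at most
\[
A\bigl(|\gN|G^2p^2+2WGp\bigr)\le3A^8W^2/J .
\]

\step{6}{(Conclusion)}
Since $W\le A^{7L-6}$ and $J\ge A^{14L}$, Steps~4 and~5 together fail with probability at most $2/A$ per round. Including regularity, $\mathcal E_L$ fails with probability at most $3L/A\le\epsilon/2$. Now $\{K\}\in\gT_L$, so on $\mathcal E_L$ property (iii) gives $F(\pi)=F(\pi^{\{K\}})$. By \eqref{eq:recover}, $a_K=\pi_K^{\{K\}}(b_K)$ is uniform given $\pi^{\{K\}}$. Therefore $\E[F(\pi^{\{K\}})\lambda(a_K)]=0$, and $|\E[F(\pi)\lambda(a_K)]|\le\epsilon$.
\end{proof}

\subsection{The Lower Bounds}\label{ap:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and of the lower bound in Theorem~\ref{thm:selection}]
For Theorem~\ref{thm:main}, put $B=[J]$ and $Y=y_*$. For Theorem~\ref{thm:selection}, fix any $\lambda$ and any $B$ of size $J/2$, and put $Y=\zeta_*$. Let $\pi$ be uniform.

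Generate each sample point, and the query, as $\vx_{t,\pi_t^{-1}(b)}$ from a random pair $(t,b)$. For the target the pair is uniform. For the source, $t=k$ and $b$ is uniform on $B$. These pairs are independent of $\pi$, and we condition on all of them. Suppose the pair $(t_*,b_*)$ of the query has $k-t_*\ge K=\rho_L+1$. Condition also on all permutations except $\pi_{t_*+1},\dots,\pi_{t_*+K}$, and rename these $\pi_1,\dots,\pi_K$. The query token is now constant, and $Y$ is a fixed balanced function of $\pi_K\circ\dots\circ\pi_1(b_*)$.

Use one node for the target copies of each point, one for the source copies of each point of stage $k$, and one for the query. There are $(k+2)J+1\le\Lambda J$ nodes. The token and the group size of each node are constant or determined by one value of one permutation. Each value is read by at most two nodes. Lemma~\ref{lem:sampling} gives a random machine with $r\le\Lambda^{40L}$, and Lemma~\ref{lem:locality} applies to each of its realizations. Thus $\E[Y\clip(\tf)]\le2\epsilon$, and
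\[
\E(\tf-Y)^2\ge\E(\clip(\tf)-Y)^2\ge1-2\E[Y\clip(\tf)]\ge1-4\epsilon .
\]
Replace $\epsilon$ by $\epsilon/4$, which only changes $C$, and remove the conditioning.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pointer}]
Use one node per token, and condition on $\pi_t$ for $t>\rho_L+1$. In Lemma~\ref{lem:sampling}, give masked pairs the logit $-\infty$. The preceding proof then applies with $a_0=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Condition as above, but leave only the permutation $\pi_1$ that follows the query random. Index the nodes by the pairs $(t,b)$, so that all group sizes are constant. By Lemma~\ref{lem:sampling}, the selections of each realized machine do not depend on the input. Its output $F$ therefore depends only on the values $\pi_1^{-1}(b)$ for $b$ in a fixed set $H$, where $|H|\le(r+1)^L\le\Lambda^{O(L^2)}$.

These values determine whether $\pi_1(b_*)\in H$, an event of probability $|H|/J$. Otherwise $\pi_1(b_*)$ is uniform on $[J]\setminus H$, where a balanced function has mean at most $|H|/(J-|H|)$ in absolute value. Hence $|\E[Fy_*]|\le2|H|/J\le\epsilon$. Conclude as in the proof of Theorem~\ref{thm:main}(b).
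\end{proof}

\end{document}
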